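# On a Short Proof of the Minimax Lower Bound for Momentum SGD in Nonstationary Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the minimax dynamic-regret lower bound of Sahu, Hogan and Wells for momentum SGD under a gradient-variation budget. The bound is the maximum of a noise term and an inertia term, originally obtained by separate information-theoretic and spectral arguments. We obtain both by taking second moments in one linear identity. The proof covers Heavy-Ball and Nesterov momentum together, holds for every horizon, and does not need Gaussian noise. We also show that the time averaging in the definition of the budget matters. Without it the inertia term survives, but the momentum factor in the noise term fails in general.

## 1 Introduction

Suppose that a learner must follow the minimizers of a changing sequence of smooth, strongly convex risks,

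$$\theta_t^\star=\arg\min_{\theta\in\mathbb R^d}G_t(\theta),\qquad t=0,\dots,T-1,\tag{Opt}$$

and receives one noisy gradient per round. Sahu, Hogan and Wells [1] studied how well SGD with momentum $\beta$ (SGDM) can do this. Their main result [1, Theorem 3.9] bounds its worst-case dynamic regret from below by the larger of a noise term and an inertia term.

Their argument for the noise term uses a reduction to testing, a constant-weight code, Fano's inequality and the Gaussian chain rule. It also needs an occupation-time estimate, derived from a Lyapunov equation and a coupling. The inertia term uses a second construction and an eigenvalue analysis. Both arguments are written for Heavy-Ball momentum. This suggests a question:

> *Can both terms be read directly from the update rule?*

**Our contributions.** We show that they can.

1. **One identity for both regimes.** The displacement of SGDM over $n$ rounds is a weighted sum of past stochastic gradients. If the tracking error is small, so are the true gradients, and the displacement is essentially noise. Noise is orthogonal to the motion of the minimizer and cannot reproduce it. Identity (B.1) makes this precise and replaces all the tools listed above.

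2. **The stated bound under weaker noise assumptions.** We recover every exponent, for all $1\le p,q\le\infty$, with a dimension-free constant. The noise need only be independent and centered, with finite variance at least $\sigma^2$.

3. **The role of the normalization.** The theorem in [1] is stated for a budget averaged over time, while its appendix computes with a summed budget. We prove the theorem as stated. For the summed budget we prove the same bound without the power of $1-\beta$ in the noise term, and show that this power cannot be restored in general.

### 1.1 Related Work

#### 1.1.1 Lower Bounds under Variation Budgets

Drawing one of two losses independently on each block of time is the method of Besbes, Gur and Zeevi [2]. Chen, Wang and Wang [3] introduced time-averaged $L_{p,q}$ budgets and pairs of losses that differ only on a small set. Our pair is the bump construction of [1] with adjusted constants. These three papers analyze their instances through hypothesis testing, which is the step we replace. Later work gives upper bounds for Adam under drift [4]. We know of no other proof of the theorem of [1].

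#### 1.1.2 Direct Analyses of Tracking and Momentum

The splitting of tracking error into lag and gradient noise is classical for the LMS filter [5]. Baby and Wang [6] prove lower bounds for linear forecasters under squared loss, and Madden, Becker and Dall'Anese [7] bound the tracking error of deterministic first-order methods. Our argument is in the spirit of [5, 6], but the losses here are not quadratic, so the iterates are not linear in the noise. We use only that they are linear in the observed gradients. The effective step size $\gamma/(1-\beta)$ and the unrolled momentum weights are standard [8, 9], as is the auxiliary sequence in Appendix C [9].

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, and $\mathbf u$ is the first coordinate vector. For a random sequence $x=(x_0,\dots,x_{T-1})$, put

$$\|x\|_{\rm rms}^2:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|x_t\|^2,\qquad Sx:=(0,x_0,\dots,x_{T-2}).$$

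The delay $S$ does not increase this norm. Fix $0<\mu\le L$, $\beta\in[0,1)$, $1\le p,q\le\infty$, and positive numbers $\sigma,c_0,\mathbb V_T$. For a step size $\gamma$, write

$$\kappa:=\frac L\mu,\qquad \alpha:=1+\frac dp,\qquad \tau:=\frac{\kappa}{1-\beta},\qquad \eta:=\frac{\gamma}{1-\beta}.$$

Exponents involving $p=\infty$ or $q=\infty$ are read as limits.

### 2.2 Problem setup

We index each loss by the round in which it is paid, a shift by one from [1]. From any deterministic $\theta_0$, with $v_0=0$, the method runs

$$m_t=\nabla G_t(\theta_t+\beta_1v_t),\qquad v_{t+1}=\beta v_t-\gamma(m_t+\xi_t),\qquad\theta_{t+1}=\theta_t+v_{t+1}.\tag{SGDM}$$

Here $\beta_1=0$ for Heavy-Ball and $\beta_1=\beta$ for Nesterov. The class $\Pi_\beta$ consists of these policies with $0\le\gamma\le c_0(1-\beta)^2/L$. Equivalently, $0\le\eta\mu\tau\le c_0$.

**Assumption 2.1 (Gradient noise).** The vectors $\xi_t$ are independent and centered, their laws do not depend on the losses, and $\sigma^2\le\mathbb E\|\xi_t\|^2<\infty$.

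This includes the $\mathcal N(0,\sigma^2I_d)$ feedback used for the lower bound in [1].

Let $\Theta\subseteq\mathbb R^d$ be convex, and let $\|\cdot\|_p$ be the $L^p(\Theta)$ norm. The class $\mathcal G_{p,q}(\mathbb V_T)$ consists of the sequences of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$ with minimizers in $\Theta$ and

$$\mathrm{GVar}_{p,q}(G):=\Big(\frac1T\sum_{t=1}^{T-1}\|\nabla G_t-\nabla G_{t-1}\|_p^q\Big)^{1/q}\le\mathbb V_T.\tag{2.1}$$

For $q=\infty$ this is a maximum over $t$. The regret and its minimax value are

$$\mathcal R_T^\pi(G):=\mathbb E\sum_{t=0}^{T-1}\big(G_t(\theta_t)-G_t(\theta_t^\star)\big),\qquad\mathfrak M_T:=\inf_{\pi\in\Pi_\beta}\ \sup_{G\in\mathcal G_{p,q}(\mathbb V_T)}\mathcal R_T^\pi(G).$$

**Assumption 2.2 (Room for localization).** If $p<\infty$, then $L>\mu$.

The construction in [1] needs such a gap as well: its losses are $\mu/4$-strongly convex and $2\mu$-smooth. When $L=\mu$, any two gradients differ by a constant, so no localized change exists.

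Both assumptions are in force throughout. The constant in $\gtrsim$ depends only on $c_0$ and, when $p<\infty$, on $\min\{\kappa,2\}$.

## 3 Theoretical Results

### 3.1 Minimax Regret Bounds

The proofs for this subsection are in Appendix B. Define the noise and inertia terms

$$
\begin{aligned}
A_T&:=(1-\beta)^{-\frac2{\alpha q+2}}\,\sigma^{\frac4{\alpha q+2}}\,\mu^{\frac{\alpha q-2q-2}{\alpha q+2}}\,\mathbb V_T^{\frac{2q}{\alpha q+2}}\,T^{\frac{\alpha q}{\alpha q+2}},\\
B_T&:=(1-\beta)^{-\frac2{\alpha q}}\,\mu^{\frac{\alpha q-2q-2}{\alpha q}}\,L^{\frac2{\alpha q}}\,\mathbb V_T^{\frac2\alpha}\,T^{1-\frac2{\alpha q}}.
\end{aligned}
$$

**Theorem 3.1 (The minimax lower bound of [1]).** *Let $T\ge1$, define $a>0$ by $\mu a^2T=\max\{A_T,B_T\}$, and suppose that $\pm a\mathbf u\in\Theta$. Then*

$$\mathfrak M_T\gtrsim\max\{A_T,B_T\}.$$

The proof in [1] likewise requires $\Theta$ to contain a segment of this order of length. Some such condition is necessary, since on a bounded $\Theta$ standing still has regret bounded independently of $\mathbb V_T$. Our hard sequences keep their minimizers on this segment for every $\theta_0$, including $\theta_0=0$. The bound therefore does not rely on a remote starting point.

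We deduce Theorem 3.1 from a criterion with fewer exponents. Put

$$N(a):=\max\Big\{\tau,\ \frac{\sigma^2}{\mu^2a^2}\Big\}.$$

The first entry is the time SGDM needs to respond to a shift. The second is the time needed to average the noise down to the size of a gradient at distance $a$ from the minimizer.

**Theorem 3.2 (Amplitudes that SGDM cannot track).** *Let $a>0$ with $\pm a\mathbf u\in\Theta$. If*

$$\mu a^\alpha\le\mathbb V_T\,N(a)^{1/q}\qquad\text{or}\qquad T\le N(a),\tag{3.1}$$

*then $\mathfrak M_T\gtrsim\mu a^2T$.*

### 3.2 Averaged and Summed Budgets

Definition (2.1) is the one under which [1] states its theorem. The budget calculation in the appendix of [1] omits the factor $1/T$, which gives a smaller class. Theorem 3.2 covers that class too.

**Corollary 3.1 (Lower bound under a summed budget).** *In the setting of Theorem 3.1, delete $1/T$ from (2.1). Then*

$$\mathfrak M_T\gtrsim\max\big\{(1-\beta)^{2/(\alpha q+2)}A_T,\ B_T\big\}.$$

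The first entry is $A_T$ without its momentum factor. The next result, proved in Appendix C, shows that the factor cannot be kept once the initial error is bounded. Without such a bound, the supremum on $\Theta=\mathbb R$ is infinite from the first round alone.

**Proposition 3.1 (A momentum-free upper bound).** *Let $d=p=q=1$, $\Theta=\mathbb R$ and $\xi_t\sim\mathcal N(0,\sigma^2)$. Let the $G_t$ be $\mu$-strongly convex and $L$-smooth, with $\sum_t\|G_t'-G_{t-1}'\|_1\le V$ and $G_0(\theta_0)-\min G_0\le D$. If $0<\eta\le(1-\beta)^2/(4L)$, then (SGDM) satisfies*

$$\mathcal R_T^\pi(G)\le\frac{8(D+V)}{\mu\eta}+\frac{9L\eta\sigma^2T}{\mu}.$$

Fix $\mu,L,\sigma,D$ and $\mathbb V_T=V$. For each $\beta$, the choice $\eta=T^{-1/2}$ is admissible for large $T$ and gives regret at most $C\sqrt T$, with $C$ independent of $\beta$. Here $A_T=\sigma\sqrt{VT/(\mu(1-\beta))}$, so no bound $cA_T$ can hold uniformly in $\beta$ under the summed budget. Under (2.1), the momentum factor in $A_T$ is covered by a spare power of $T$, as Appendix B.3 shows. It should not be read as a statistical cost of momentum.

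## 4 Conclusion

Both regimes of the lower bound follow from comparing the displacement of SGDM with that of the minimizer over one block. On blocks shorter than $\tau$, the step-size cap prevents the method from keeping up. On longer blocks, up to length $\sigma^2/(\mu a)^2$, any step size large enough to keep up injects an error of order $a$.

**Future work and extensions.** The identity uses that past gradients enter the iterate with deterministic weights. Projections and adaptive preconditioners break this property, and we do not know an equally short argument for them.

# Appendix

## A Outline of proofs

Appendix B is the entire proof of the lower bound and uses no outside result. B.1 builds two losses, B.2 shows that SGDM cannot follow random switches between them, and B.3 checks the budget. Appendix C proves Proposition 3.1 and is not needed for the lower bound.

## B Proof of the minimax lower bound

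### B.1 Constructing two losses with nearby gradients

**Lemma B.1 (Localized pair).** *For every $b>0$ there are $\mu$-strongly convex, $\min\{L,2\mu\}$-smooth functions $g_\pm$ with minimizers $\pm b\mathbf u$ and*

$$\|\nabla g_+-\nabla g_-\|_{L^p(\mathbb R^d)}\le\mu(Kb)^\alpha.$$

*Here $K=2$ if $p=\infty$. Otherwise $K\ge2$ depends only on $\min\{\kappa,2\}$.*

*Proof of Lemma B.1.* For $p=\infty$, take $g_\pm(\theta)=\frac\mu2\|\theta\mp b\mathbf u\|^2$.

For $p<\infty$, fix a smooth $\varphi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$, and let $h(x)=x_1\varphi(\|x\|^2)$. By the chain rule, $\|\nabla h\|$ and $\|\nabla^2h\|_{\rm op}$ are bounded by a constant $H\ge1$ independent of $d$. Put

$$\ell=\min\{L,2\mu\},\qquad\lambda=\frac{\ell+\mu}2,\qquad\varepsilon=\frac{\ell-\mu}{\ell+\mu}\in\Big(0,\frac13\Big],\qquad r=\frac{Hb}\varepsilon\ge3b,$$

and define

$$g_\pm(\theta)=\lambda\Big(\tfrac12\|\theta\|^2\mp br\,h(\theta/r)\Big).$$

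The Hessian eigenvalues lie in $[\lambda(1-\varepsilon),\lambda(1+\varepsilon)]=[\mu,\ell]$. On $\|\theta\|\le r/2$ the gradient is $\lambda(\theta\mp b\mathbf u)$, which identifies the minimizers. The two gradients differ by at most $2\lambda Hb\le\mu r$, and they agree outside a cube of side $2r$. Their $L^p$ distance is thus at most $\mu(2r)^\alpha$, so $K=2H/\varepsilon$ works. ∎

### B.2 Obtaining both regimes from one identity

Fix an integer $1\le n\le T$. Let $s_0,s_1,\dots$ be independent uniform signs, independent of the noise, and set

$$G_t=g_{s_{\lfloor t/n\rfloor}},\qquad\text{so that}\qquad\theta_t^\star=s_{\lfloor t/n\rfloor}\,b\mathbf u.$$

Each realization is a distribution shift for the fixed sample loss $g(\theta,(s,\xi))=g_s(\theta)+\langle\xi,\theta\rangle$.

**Proposition B.1 (Random blocks cannot be tracked).** *If $n\le N(b)$, then for every $\pi\in\Pi_\beta$ some choice of signs gives*

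$$\mathcal R_T^\pi(G)\ge\frac{\mu b^2T}{2\max\{2+10c_0,\,81\}^2}.$$

*Proof of Proposition B.1.* Let $e_t=\theta_t-\theta_t^\star$ and $\rho=\eta\mu n$. Expectations include the signs.

**Step 1: The identity.** Unrolling (SGDM) gives

$$\theta_t=\theta_0-\eta\sum_{j=1}^t(1-\beta^j)(m_{t-j}+\xi_{t-j}).$$

Apply $I-S^n$ and substitute $\theta=\theta^\star+e$. Viewing $\theta_0$ as a constant sequence, we get

$$(I-S^n)(\theta^\star-\theta_0)+W\xi=-(I-S^n)e-Wm,\tag{B.1}$$

where

$$W=\sum_{j\ge1}w_jS^j,\qquad w_j=\begin{cases}\eta(1-\beta^j),&j\le n,\\ \eta(\beta^{j-n}-\beta^j),&j>n.\end{cases}$$

The weights are nonnegative and sum to $\eta n$. Hence $\|Wm\|_{\rm rms}\le\eta n\|m\|_{\rm rms}$.

**Step 2: Small errors give small gradients.** Smoothness gives $\|m_t\|\le2\mu\|e_t+\beta_1v_t\|$. To control the Nesterov term, note that $v_0=0$ and

$$v_t=e_t-e_{t-1}+(\theta_t^\star-\theta_{t-1}^\star)\qquad(t\ge1).$$

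The last difference vanishes unless $t$ starts a block. In that case $\theta_t$ is independent of the new sign, so

$$\mathbb E\|\theta_t^\star-\theta_{t-1}^\star\|^2=2b^2\le2\,\mathbb E\|e_t\|^2.$$

Therefore $\|v\|_{\rm rms}\le(2+\sqrt2)\|e\|_{\rm rms}$, and $\|m\|_{\rm rms}\le10\mu\|e\|_{\rm rms}$.

**Step 3: Second moments.** Entry $t$ on the left of (B.1) is a sum of three independent terms: $\theta_t^\star$, $(W\xi)_t$, and a term that depends at most on the previous block's sign. The first two are centered, so the three second moments add. Using the triangle inequality on the right of (B.1), we obtain

$$b^2+\|W\xi\|_{\rm rms}^2\le(2+10\rho)^2\,\|e\|_{\rm rms}^2.\tag{B.2}$$

*Inertia regime: $n\le\tau$.* The step-size cap gives $\rho\le c_0$, so $\|e\|_{\rm rms}\ge b/(2+10c_0)$.

*Noise regime: $\tau<n\le\sigma^2/(\mu b)^2$.* Since $n>1/(1-\beta)$, we have $n\ge2$ and $\beta^n\le1/2$. Concavity of $j\mapsto1-\beta^j$ gives $w_j\ge\eta j/(2n)$ for $j\le n$. Each such weight occurs in $T-j\ge T(1-j/n)$ entries of $W\xi$. Thus

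$$\|W\xi\|_{\rm rms}^2\ge\sigma^2\sum_{j=1}^n\Big(1-\frac jn\Big)\frac{\eta^2j^2}{4n^2}=\eta^2\sigma^2\,\frac{n^2-1}{48n}\ge\frac{\eta^2\sigma^2n}{64}\ge\frac{b^2\rho^2}{64}.$$

By Cauchy–Schwarz, $(2+10\rho)^2\le81^2(1+\rho^2/64)$. Hence (B.2) gives $\|e\|_{\rm rms}\ge b/81$.

By strong convexity, the regret averaged over the signs is at least $\frac\mu2T\|e\|_{\rm rms}^2$. Some choice of signs attains at least this average. ∎

### B.3 Meeting the variation budget

*Proof of Theorem 3.2.* Take $b=a/(2K)$ and $n=\min\{T,\lfloor N(a)\rfloor\}$. Then $\pm b\mathbf u\in\Theta$ and $1\le n\le N(b)$, so Proposition B.1 gives regret $\gtrsim\mu a^2T$. It remains to check the budget for every choice of signs.

If $T\le N(a)$, there is one block and the variation is zero. Otherwise the first condition in (3.1) holds, $n\ge N(a)/2$, and the loss changes at most $T/n$ times. Since $1/q\le1\le\alpha$,

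$$\mathrm{GVar}_{p,q}(G)\le\mu(Kb)^\alpha n^{-1/q}\le2^{1/q-\alpha}\mu a^\alpha N(a)^{-1/q}\le\mathbb V_T.\qquad∎$$

*Proof of Theorem 3.1.* Write $A_T=\mu a_1^2T$ and $B_T=\mu a_2^2T$. The definitions of $A_T$ and $B_T$ rearrange to

$$\mu a_1^\alpha=\mathbb V_T\left(\frac{\sigma^2/(\mu a_1)^2}{(1-\beta)T}\right)^{1/q},\qquad\mu a_2^\alpha=\mathbb V_T\Big(\frac\tau T\Big)^{1/q}.\tag{B.3}$$

So $a_2$ satisfies the first condition in (3.1), and $a_1$ does too if $(1-\beta)T\ge1$. If $(1-\beta)T<1$, then $T<\tau\le N(a_1)$, which is the second condition. Apply Theorem 3.2 to $a_1$ and $a_2$. ∎

*Proof of Corollary 3.1.* A summed budget $\mathbb V_T$ is an averaged budget $\mathbb V_TT^{-1/q}$. With that budget, $a_2$ still satisfies the first condition in (3.1). So does $\tilde a_1=(1-\beta)^{1/(\alpha q+2)}a_1$, which solves the first equation of (B.3) with $1-\beta$ deleted. Apply Theorem 3.2 to $\tilde a_1$ and $a_2$. ∎

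## C Proof of the momentum-free upper bound

*Proof of Proposition 3.1.* Put $f_t=G_t-\min G_t$. The difference $f_t-f_{t-1}$ is nonnegative at $\theta_{t-1}^\star$ and nonpositive at $\theta_t^\star$, so it has a zero. Integrating from that zero gives

$$\sup|f_t-f_{t-1}|\le\|G_t'-G_{t-1}'\|_1.\tag{C.1}$$

Let $y_t=m_t+\xi_t$, $\psi_t=\theta_t+\beta_1v_t$ and $z_t=\theta_t+\frac\beta{1-\beta}v_t$. Then $z_0=\theta_0$ and $z_{t+1}=z_t-\eta y_t$. Also $|z_t-\psi_t|\le|v_t|/(1-\beta)$, and $v=-\gamma\sum_{j\ge1}\beta^{j-1}S^jy$ gives $\|v\|_{\rm rms}\le\eta\|y\|_{\rm rms}$. By the assumption on $\eta$,

$$L^2\max\big\{\|z-\psi\|_{\rm rms}^2,\ \|v\|_{\rm rms}^2\big\}\le L\eta\|y\|_{\rm rms}^2=L\eta\big(\|m\|_{\rm rms}^2+\sigma^2\big).\tag{C.2}$$

Since $m_t=f_t'(\psi_t)$, we have $2f_t'(z_t)m_t\ge m_t^2-L^2(z_t-\psi_t)^2$. Smoothness then yields

$$\mathbb Ef_t(z_{t+1})\le\mathbb E\Big[f_t(z_t)-\frac\eta2m_t^2+\frac{\eta L^2}2(z_t-\psi_t)^2+\frac{L\eta^2}2y_t^2\Big].$$

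Summing over $t$ and using (C.1) and (C.2),

$$\|m\|_{\rm rms}^2\le\frac{2(D+V)}{\eta T}+2L\eta\big(\|m\|_{\rm rms}^2+\sigma^2\big).$$

As $2L\eta\le1/2$, it follows that $\|m\|_{\rm rms}^2\le4(D+V)/(\eta T)+4L\eta\sigma^2$.

Finally, $f_t(\theta_t)\le f_t'(\theta_t)^2/(2\mu)\le(m_t^2+L^2v_t^2)/\mu$. With (C.2), this gives

$$\mathcal R_T^\pi(G)\le\frac T\mu\big(2\|m\|_{\rm rms}^2+L\eta\sigma^2\big)\le\frac{8(D+V)}{\mu\eta}+\frac{9L\eta\sigma^2T}\mu.\qquad∎$$
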